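# The Rate of Convergence to Extremal Norms in the Geometric Approach to the Joint Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract—** The geometric approach computes the joint spectral radius $\hat\rho$ with a guaranteed accuracy, but gives no such guarantee for an extremal norm. We obtain one for every finite irreducible family with the rank one property, which means that the joint spectral radius of the exterior squares is less than $\hat\rho^2$. This condition is open, holds for positive matrices, and does not require a spectrum maximizing product.

Let $\chi$ be the logarithmic gap in that inequality, let $h$ be the entropy of the products of maximal growth, and put $\kappa=e^{h/\chi}$. The symmetric convex hull of the first $n$ levels of any normalized orbit is within $O(n^{-\gamma})$ of its limit for all $\gamma<1/(\kappa-1)$. Every $\eta$-extremal norm is within $O(\eta^\alpha)$ of an extremal one for all $\alpha<1/\kappa$. Consequently, for such families the set of extremal norms is Hölder continuous in the matrices, and for each fixed family an extremal norm can be computed with accuracy $\varepsilon$ in a number of operations polynomial in $1/\varepsilon$.

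For $m$ operators and the general bound $h\le\ln m$, the exponent $1/(\kappa-1)$ is optimal among estimates independent of the dimension. The proof rests on an entropy inequality from coding theory.

## I. INTRODUCTION

Let $\mathcal A=(A_0,\dots,A_{m-1})$ be a family of linear operators in $\mathbb R^d$, $d\ge2$. For a word $w=a_1\dots a_k$ we write $A_w=A_{a_k}\cdots A_{a_1}$ and $|w|=k$. The empty word gives the identity. The joint spectral radius (JSR) is
$$\hat\rho(\mathcal A)=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}.$$
A family is *irreducible* if its operators have no common nontrivial invariant subspace. Then $\hat\rho>0$, and unless stated otherwise we normalize the family so that $\hat\rho=1$.

A *body* is a convex compact set with nonempty interior, symmetric about the origin. A body $M$ and its Minkowski norm $\|\cdot\|_M$ are *extremal* if $A_iM\subset M$ for all $i$, and *$\eta$-extremal* if $A_iM\subset(1+\eta)M$. The body is *invariant* if $M=\operatorname{Conv}\bigcup_iA_iM$. Every irreducible family has an invariant body [1], [2]; the dual statement is Barabanov's theorem [3]. In particular, the products are bounded.

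For a compact set $X$ containing a nonzero point, put
$$M_n(X)=\operatorname{Conv}\bigcup_{|w|\le n}\pm A_wX,\qquad M(X)=\overline{\bigcup_nM_n(X)}. \tag{1}$$
For an irreducible family, $M(X)$ is the smallest extremal body containing $X$.

Protasov [1], [2] showed that, in a fixed dimension, iterating polytopes yields the JSR with relative error $\varepsilon$ in a number of operations polynomial in $1/\varepsilon$. This controls the number $\hat\rho$, but not the distance from the polytopes to an extremal body. The approximation of invariant bodies by orbits in [1, Section V] has no rate. For the best constant $C_2=\sup_w\|A_w\|$ in the growth estimate, [1, Section VI] gives only an upper bound. The difficulty is that gains too small to affect the growth exponent may add up along a very long product and change the body.

Later work covers several related questions. Kozyakin's iterations converge to Barabanov norms and invariant bodies [4], [5], but to our knowledge without a proved rate. The algorithm of Guglielmi and Protasov [6] finds an invariant body exactly when the family has a dominant product. For the number $\hat\rho$, Morris [7] proved superpolynomial convergence of the lower bounds given by spectral radii, using a theorem of Bressaud and Quas [8]. Wirth [9] proved that $\hat\rho$ is locally Lipschitz on irreducible families. For Barabanov norms, upper semicontinuity is known [10, Lemma 3.1].

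We estimate the convergence of the bodies themselves under the following condition, introduced by Morris in an equivalent form [10, Lemma 3.2].

*Definition 1:* An irreducible family has the *rank one property* if $\hat\rho(\wedge^2\mathcal A)<\hat\rho(\mathcal A)^2$. Its *gap* is
$$\chi(\mathcal A)=\ln\frac{\hat\rho(\mathcal A)^2}{\hat\rho(\wedge^2\mathcal A)}\in(0,+\infty].$$

This condition is open [10]. By Birkhoff's contraction theorem, it holds for positive matrices. In the plane it means that $\max_i|\det A_i|<\hat\rho^2$.

*Definition 2:* Let $M$ be an extremal body and $0<\tau<1$. The *entropy* of the normalized family is
$$h(\mathcal A)=\lim_{r\to\infty}\frac1r\ln\#\{w:\ |w|=r,\ \|A_w\|_M>\tau\}\in[0,\ln m].$$

We check in Section III that the limit exists and depends on neither $\tau$ nor $M$. All our estimates are governed by the number
$$\kappa=e^{h/\chi}\ge1. \tag{2}$$

In Section II we prove the main theorem: if long products of finitely many contractions are exponentially close to rank one, then every product is close to a multiple of a short product, with a factor of modulus at most one. For irreducible families with the rank one property, this gives the rate $n^{-\gamma}$ in (1) for all $\gamma<1/(\kappa-1)$ (Section III). It also gives the stability of extremal norms with any Hölder exponent below $1/\kappa$ (Section IV). Section V shows that the dimension-free estimate is optimal for $h=\ln m$, that a single family can converge only polynomially, and that without the rank one property no general rate exists. Sections VI and VII treat the algorithm and the $p$-radius.

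## II. THE SHORTENING OF PRODUCTS

In this section $A_0,\dots,A_{m-1}$ act in an arbitrary real or complex normed space, and $\|A_i\|\le1$. Irreducibility is not assumed. Let $s(U)$ be the distance from an operator $U$ to the set of bounded operators of rank at most one. We impose two conditions, with parameters $C\ge1$, $0<\theta<1$, $r\in\mathbb N$ and $h\ge0$:
$$\|A_w\|\,s(A_w)\le C\theta^{|w|}\quad\text{for all nonempty }w, \tag{3}$$
$$\#\{w:\ |w|=r,\ \|A_w\|>1/2\}\le e^{hr}. \tag{4}$$
Condition (4) always holds with $r=1$ and $h=\ln m$. In the Euclidean norm, the left-hand side of (3) equals $\|\wedge^2A_w\|$. We put $\chi=\ln(1/\theta)$. A *window* of a word is a block of consecutive letters.

*Lemma 1:* Assume (3). If $U$ is a product of length $\ell\ge1$ and $Y$ is any product, then $\|UYU-cU\|\le7C\theta^\ell$ for some scalar $c$ with $|c|\le1$.

*Proof:* Let $R$ have rank at most one and put $\sigma=\|U-R\|$. Shrinking $R$ if necessary, we obtain a multiple $R'$ with $\|R'\|\le\|U\|$ and $\|U-R'\|\le2\sigma$. Then $R'YR'=cR'$ with $|c|\le\|R'\|\le\|U\|\le1$. Hence
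$$\|UYU-cU\|\le\|UYU-R'YR'\|+|c|\,\|R'-U\|\le6\sigma\|U\|.$$
Now take $\sigma$ close to $s(U)$. ∎

Thus the part of a word between two equal windows can be removed at an exponentially small cost. Repeated windows are a standard tool; see [7], [8]. However, removing all repetitions of length $\ell$ may take about $m^\ell$ cuts, and the resulting bound $(m\theta)^\ell$ is useless unless $\theta<1/m$. We shall use windows of many lengths at once.

The next lemma is a version of the capacity bound for priority encoding [11]. It is proved through the sliding window entropy inequality, as in multilevel diversity coding [12]. We write $\mathsf H$ for Shannon entropy with natural logarithms. For a word $Z=Z_1\dots Z_T$, let $Z_{(a,b]}$ consist of the letters with indices in $(a,b]\cap[1,T]$.

*Lemma 2:* Let $\xi_1,\dots,\xi_J$ be independent and uniformly distributed on $q$ values, and let the word $Z$ of length $T$ be a function of them. Let $r\le\ell_1\le\dots\le\ell_J\le T$. Suppose that, for every $j$ and every $t$ with $\ell_j\le t\le T$, the window $Z_{(t-\ell_j,t]}$ determines $\xi_j$. Then
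$$(T-\ell_J)\ln q\,\sum_{j=1}^J\frac1{\ell_j}\ \le\ \frac1r\sum_{t\in\mathbb Z}\mathsf H\big(Z_{(t-r,t]}\big). \tag{5}$$

*Proof:* Put $S^j_\ell=\sum_{t\in\mathbb Z}\mathsf H(Z_{(t-\ell,t]}\mid\xi_1,\dots,\xi_j)$. Apply submodularity of entropy to the intervals $(t-\ell-1,t-1]$ and $(t-\ell,t]$, and sum over $t$. This gives $S^j_{\ell+1}+S^j_{\ell-1}\le2S^j_\ell$. Since $S^j_0=0$, the ratio $S^j_\ell/\ell$ does not increase with $\ell$.

The difference $S^{j-1}_{\ell_j}-S^j_{\ell_j}$ is the sum over $t$ of the mutual informations between $Z_{(t-\ell_j,t]}$ and $\xi_j$, given $\xi_1,\dots,\xi_{j-1}$. All terms are nonnegative, and at least $T-\ell_J$ of them equal $\ln q$. With $\ell_0=r$ we get
$$\frac{S^{j-1}_{\ell_{j-1}}}{\ell_{j-1}}\ge\frac{S^{j-1}_{\ell_j}}{\ell_j}\ge\frac{S^j_{\ell_j}}{\ell_j}+\frac{(T-\ell_J)\ln q}{\ell_j}.$$
Summation over $j$ proves (5). ∎

***Theorem 1:*** *Let the contractions $A_0,\dots,A_{m-1}$ satisfy (3) and (4), and let $0<\alpha<e^{-h/\chi}$. There are positive constants $\eta_0$ and $K$, depending only on $m,C,\theta,r,h,\alpha$, with the following properties.*

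*a) For every word $w$ and every $\eta\in(0,\eta_0]$ there are a word $v$ and a scalar $c$, $|c|\le1$, such that*
$$\|A_w-cA_v\|+\eta|v|\le2\eta^\alpha. \tag{6}$$

*b) For every word $w$ and every $n\ge1$ there are $v$ and $c$ with $|v|\le n$, $|c|\le1$ and $\|A_w-cA_v\|\le Kn^{-\alpha/(1-\alpha)}$.*

*Proof:* Part (b) follows from (a) by defining $\eta$ through $n=2\eta^{\alpha-1}$. For the bounded range of $n$ where $\eta>\eta_0$, take $c=0$.

We prove (a). Since $\chi\ln(1/\alpha)>h$, we can fix an integer $q\ge2$ with
$$\frac{\ln q}{\ln2q}\,\chi\ln\frac1\alpha>h. \tag{7}$$
Put $u=\ln(1/\eta)$, $\delta=\eta^\alpha$ and $T=\lceil u^2\rceil$. All asymptotic estimates below refer to $u\to\infty$ and depend only on the listed parameters.

Let $w=a_1\dots a_N$ and $\Pi_t=A_{a_t}\cdots A_{a_1}$, and define
$$F(t)=\inf_{v,\ |c|\le1}\big(\|\Pi_t-cA_v\|+\eta|v|\big),\qquad 0\le t\le N.$$
Then $F(0)=0$. Appending a letter to $v$ gives $F(t+1)\le F(t)+\eta$. If the windows of length $\ell$ ending at $s$ and at $t\ge s$ coincide, then
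$$F(t)\le F(s)+7C\theta^\ell+\eta\ell. \tag{8}$$
For $t-s<\ell$ this follows from the previous inequality. Otherwise $\Pi_s=U\Pi_{s-\ell}$ and $\Pi_t=UYU\Pi_{s-\ell}$, and Lemma 1 applies.

Suppose that $F(N)\ge2\delta$. We show that this is impossible for large $u$.

*Step 1: a word for each level of $F$.* For $y\in[\delta,2\delta)$, let $t(y)$ be the first time at which $F\ge y$. The function $t(y)$ is nondecreasing, and $t(y)\ge\delta/\eta\ge T$. Moreover,
$$y-\eta T\le F(t)\le y+\eta\qquad\text{for }t(y)-T\le t\le t(y).$$
Let $Z(y)$ be the window of $w$ of length $T$ ending at $t(y)$. If $y<y'$ and the words $Z(y)$, $Z(y')$ have the same window of length $\ell$ at the same position, then (8) yields
$$y'-y\le7C\theta^\ell+3\eta T. \tag{9}$$

*Step 2: a random level.* Let $J$ be the largest integer with $\delta(2q)^{-J}\ge6\eta T$. Let $\ell_j$ be the smallest integer with $14C\theta^{\ell_j}\le\delta(2q)^{-j}$. Then
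$$J\ln2q=(1-\alpha)u+O(\ln u),\qquad \ell_j=\frac{\alpha u+j\ln2q}{\chi}+O(1).$$
In particular, $\ell_1\ge r$ and $\ell_J=O(u)=o(T)$. Comparison with an integral gives
$$\sum_{j=1}^J\frac1{\ell_j}=\frac{\chi}{\ln2q}\ln\frac1\alpha+o(1). \tag{10}$$

Take independent digits $\xi_j$, uniform on $\{0,\dots,q-1\}$, and set
$$y=\delta\Big(1+\sum_{j=1}^J2\xi_j(2q)^{-j}\Big)\in[\delta,2\delta),\qquad Z=Z(y).$$
Two such levels that differ in one of the first $j$ digits are more than $\delta(2q)^{-j}$ apart. For $\ell=\ell_j$, the right-hand side of (9) is at most $\delta(2q)^{-j}$. So each window of $Z$ of length $\ell_j$ determines $\xi_1,\dots,\xi_j$, and Lemma 2 applies.

*Step 3: the entropy of short windows.* Call a word $v$ of length $r$ *bad* if $\|A_v\|\le1/2$. Taking $c=0$ and the empty word in the definition of $F$, we see that $\|A_w\|\ge2\delta$. Hence any collection of disjoint bad windows of $w$ has at most $\log_2(1/\delta)\le2u$ members. Sorting positions modulo $r$, we find that $w$ has at most $2ru$ bad windows in total.

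For $r\le t\le T$, let $p_t$ be the probability that $Z_{(t-r,t]}$ is bad. Then $\sum p_t\le2ru=o(T)$. By (4),
$$\mathsf H\big(Z_{(t-r,t]}\big)\le hr+p_t\,r\ln m+\mathsf h(p_t),$$
where $\mathsf h$ is the binary entropy function. Its concavity gives $\sum\mathsf h(p_t)=o(T)$. The truncated windows contribute $O(1)$. Therefore the right-hand side of (5) is at most $hT+o(T)$.

Dividing (5) by $T$ and using (10), we obtain
$$\frac{\ln q}{\ln2q}\,\chi\ln\frac1\alpha\le h+o(1).$$
For large $u$ this contradicts (7). Thus $F(N)<2\delta$, which proves (6). ∎

*Remark 1:* The proof shows that a function which changes very slowly along a word, and is almost determined by its windows, cannot cross a long interval. In this sense it is a theorem of Sard type. Results of this type underlie the estimates of the Mather quotient in Lagrangian dynamics [13]. There they come from smoothness; here they come from the finiteness of the alphabet.

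## III. CONVERGENCE TO EXTREMAL AND INVARIANT BODIES

We return to $\mathbb R^d$. Now $\|\cdot\|$ is the Euclidean norm, $\|X\|=\max_{x\in X}\|x\|$, and $\operatorname{dist}$ is the Hausdorff distance. The distance between two families is $\max_i\|A_i-B_i\|$.

Let us first justify Definition 2. The number of words counted there is positive and submultiplicative in $r$, so the limit exists. Let $\tau'<\tau$ and $\|A_w\|_M>\tau'$. Cut off successively from $w$ the shortest initial pieces of norm at most $\tau$. There are at most $\ln\tau'/\ln\tau$ of them. Each is a word of norm greater than $\tau$ followed by one letter, and the remainder also has norm greater than $\tau$. The cut points can be chosen in polynomially many ways, so $\tau$ and $\tau'$ give the same limit. Equivalence of norms then gives independence of $M$.

The next lemma is a locally uniform form of the estimate in [1, Section VI]; see also [9].

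*Lemma 3:* Every normalized irreducible family $\mathcal A$ has a neighborhood of irreducible families and a constant $H$ with the following property. If $\mathcal B$ lies in this neighborhood and a body $X$ satisfies $B_iX\subset2X$ for all $i$, then
$$H^{-1}\|U\|\le\|U\|_X\le H\|U\|\quad\text{for every operator }U.$$

*Proof:* For $x\ne0$, the vectors $A_wx$ with $|w|<d$ span $\mathbb R^d$. By compactness there is $\sigma>0$ such that $\max_{|w|<d}|\langle B_wx,y\rangle|\ge\sigma$ for all unit $x,y$ and all $\mathcal B$ near $\mathcal A$. Such families are irreducible. Applying the inequality in the direction of the farthest point of $X$, we see that $X$ contains the ball of radius $2^{1-d}\sigma\|X\|$. Take $H=2^{d-1}/\sigma$. ∎

*Proposition 1:* Let $\mathcal A$ be irreducible with the rank one property, and let $0<\alpha<1/\kappa$. Then the conclusions of Theorem 1 hold, with common constants, for all normalized families near $\mathcal A$ in each of their extremal norms.

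*Proof:* Choose $\theta\in(\hat\rho(\wedge^2\mathcal A),1)$ and $h>h(\mathcal A)$ so that $\alpha<e^{-h/\ln(1/\theta)}$. For some $k$ we have $\|\wedge^2A_w\|<\theta^k$ whenever $|w|=k$. This persists for $\mathcal B$ near $\mathcal A$ and gives $\|\wedge^2B_w\|\le C_0\theta^{|w|}$ for all $w$. By Lemma 3, condition (3) holds in every extremal norm of $\mathcal B$ with $C=H^2C_0$.

Let $M$ be extremal for $\mathcal A$. Choose $r$ so that at most $e^{hr}$ words of length $r$ satisfy $\|A_w\|_M>1/(4H^2)$. The other words of this length have $\|A_w\|\le1/(4H)$, and hence $\|B_w\|\le1/(2H)$ for $\mathcal B$ near $\mathcal A$. Lemma 3 now gives (4). ∎

***Theorem 2:*** *Let $\mathcal A$ be a finite irreducible family with the rank one property. For every $\gamma$ with $0<\gamma<1/(\kappa-1)$ there is a constant $K$ such that*
$$\operatorname{dist}\big(M_n(X),M(X)\big)\le K\|X\|\,n^{-\gamma}$$
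*for all compact sets $X$ and all $n\ge1$. If $\kappa=1$, in particular if $h(\mathcal A)=0$, this holds for every $\gamma>0$.*

*Proof:* Put $\alpha=\gamma/(1+\gamma)<1/\kappa$. Apply Proposition 1 and Theorem 1(b), and note that $cA_vx\in M_n(X)$ whenever $x\in X$, $|c|\le1$ and $|v|\le n$. ∎

Following [1], we call a point $x\ne0$ *returning* if $A_{w_k}x\to x$ for some words with $|w_k|\to\infty$. In this case $x$ belongs to $\operatorname{Conv}\bigcup_iA_iM(\{x\})$, so $M(\{x\})$ is an invariant body.

*Corollary 1:* Under the assumptions of Theorem 2, for every returning point $x$ the polytopes $M_n(\{x\})$ converge to an invariant body at the rate $O(n^{-\gamma})$.

Suppose, for example, that a nonempty product has spectral radius one. By the rank one property its leading eigenvalue is simple and equal to $\pm1$, so the corresponding eigenvector is returning. Corollary 1 thus estimates the polytopes of the algorithm in [6] even when that algorithm does not terminate.

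*Remark 2:* Taking $\tau$ close to one shows that $h(\mathcal A)$ is the topological entropy of the set of sequences all of whose windows satisfy $\|A_w\|_M=1$. The invariant measures on this set are those with the maximal Lyapunov exponent [14]. So $h=0$ if, for instance, the maximizing measure is unique and is periodic or Sturmian. A large class of planar families with $h=0$ is given in [15].

## IV. THE STABILITY OF EXTREMAL NORMS

Numerical methods usually produce an $\eta$-extremal norm. The next theorem bounds its distance from an extremal norm, whatever method was used.

***Theorem 3:*** *Let $\mathcal A$ be a finite irreducible family with the rank one property, and let $0<\alpha<1/\kappa$. There is a constant $K$ such that every $\eta$-extremal body $X$, $0<\eta\le1$, satisfies*
$$X\subset M(X)\subset(1+K\eta^\alpha)X.$$
*The same $K$ serves all normalized families near $\mathcal A$.*

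*Proof:* For $\eta\le\eta_0$ and any word $w$, take $v$ and $c$ from (6) in an extremal norm. By Lemma 3,
$$\|A_w\|_X\le(1+\eta)^{|v|}+2H^2\eta^\alpha\le e^{2\eta^\alpha}+2H^2\eta^\alpha\le1+K\eta^\alpha.$$
For $\eta>\eta_0$ use $\|A_w\|_X\le H^2$ and enlarge $K$. ∎

For an irreducible family $\mathcal B$, not necessarily normalized, let $M_{\mathcal B}(X)$, $C_2(\mathcal B)$ and the extremal bodies be those of $\mathcal B/\hat\rho(\mathcal B)$.

***Theorem 4:*** *Under the assumptions of Theorem 3, there are a neighborhood of $\mathcal A$ and a constant $K$ such that, for any $\mathcal B,\mathcal B'$ in it at distance $\eta$:*

*a) for every extremal body $X$ of $\mathcal B$ there is an extremal body $X'$ of $\mathcal B'$ with $X\subset X'\subset(1+K\eta^\alpha)X$;*

*b) $\operatorname{dist}(M_{\mathcal B}(X),M_{\mathcal B'}(X))\le K\|X\|\eta^\alpha$ for every compact set $X$;*

*c) $|C_2(\mathcal B)-C_2(\mathcal B')|\le K\eta^\alpha$.*

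*Proof:* Near $\mathcal A$ we have $\hat\rho\le2$. Measuring each family in an extremal norm of the other and using Lemma 3, we get $|\hat\rho(\mathcal B)-\hat\rho(\mathcal B')|\le H\eta$, as in [9]. So normalization is locally Lipschitz, and we may assume that both families are normalized and that $\eta$ is small.

An extremal body of $\mathcal B$ is $H\eta$-extremal for $\mathcal B'$, so (a) follows from Theorem 3.

All products of either family have Euclidean norm at most $H$. Replacing the factors one at a time gives $\|B_v-B'_v\|\le H^2\eta|v|$. With $v$ and $c$ from (6) for $\mathcal B$, we obtain $\|B_w-cB'_v\|\le2H^2\eta^\alpha$. By symmetry this proves (b). Finally, $C_2=\|M(X)\|$ when $X$ is the Euclidean unit ball, which gives (c). ∎

*Example 1:* Theorem 4(a) has no analogue for invariant bodies. Following [10, Example 4], take the operators
$$(x_1,x_2)\mapsto(x_1,0),\qquad (x_1,x_2)\mapsto(0,tx_2),\qquad (x_1,x_2)\mapsto\tfrac12(x_2,x_1),$$
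with $t$ near $1$. The family is irreducible, has the rank one property, and $\hat\rho=\max(1,t)$. Let $b_i$ be the maximum of $x_i$ on an invariant body. Then $\hat\rho b_1=\max(b_1,b_2/2)$ and $\hat\rho b_2=\max(tb_2,b_1/2)$. So $b_2/b_1=1/2$ for $t<1$ and $b_2/b_1=2t$ for $t>1$. No choice of invariant bodies is continuous at $t=1$.

## V. THE SHARPNESS OF THE ESTIMATES

We first construct words for which Lemma 2 is almost an equality. Such a word records the current time, and repeats its leading digits more often than the others.

*Lemma 4:* Let $m\ge2$, $0<\theta<1$, $\chi=\ln(1/\theta)$ and $m^{-1/\chi}<\alpha<1$. For every large $u$ there is a word over $m$ letters, of length $N\ge e^{(1-\alpha)u}$, with the following property. If its windows of length $\ell\ge0$ ending at $s<t$ coincide, then
$$t-s\le u^2\max\{1,\,e^u\theta^\ell\}. \tag{11}$$

*Proof:* Since $\chi\ln(1/\alpha)<\ln m$, we can fix $J$ so large that $\lambda=\alpha^{-1/J}$ satisfies $(J+1)\chi(\lambda-1)<\ln m$. The word will be a concatenation of *frames*
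$$0^b\,1\,z_1\,1\,z_2\,1\cdots z_J\,1,\qquad |z_i|=b-1,$$
each of length $B=(J+1)b+1$. The block $0^b$ occurs only at the beginning of a frame. We regard $z_i$ as one symbol on the $i$th *track*. One of its possible values is called $\#$, and the other $Q=m^{b-1}-1$ are called digits. Fix $b$ so large that
$$\chi B\ge1,\qquad \ln Q>\chi B(\lambda-1). \tag{12}$$

For $0\le i\le J$ put $u_i=\alpha\lambda^iu$ and $N_i=\lceil ue^{u-u_i}\rceil$; thus $u_J=u$. For $i\ge1$ put $p_i=\lfloor u_{i-1}/(\chi B)\rfloor-1$ and $R_i=Q^{p_i-1}$. By (12), for large $u$,
$$p_i\le N_i,\qquad R_i>2N_{i-1}/N_i+2.$$

For each $i$ take a cyclic Gray code $(g_k)_{k\bmod R_i}$. This is a cyclic list of all strings of $p_i-1$ digits in which neighbors differ in one place. Our word has $N_0$ frames. In frame number $f$, track $i$ carries the symbol at position $f\bmod p_i$ of the string $\#g_k$, where $k=\lfloor f/N_i\rfloor$ and positions are counted from zero.

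Take $p_i$ consecutive frames, the first of which has index $k$ in this sense, and read track $i$ cyclically from its only $\#$. At each place the resulting string agrees with $g_k$ or $g_{k+1}$. These differ in one place, so the string equals one of them.

Now consider two equal windows of length $\ell$ ending at $s<t$. Trivially $t-s<2BN_0$. We claim, by induction on $i\ge1$, that
$$\chi\ell\ge u_{i-1}\quad\Longrightarrow\quad t-s<2BN_i.$$
Such windows contain $p_i$ whole frames, and the blocks $0^b$ force the frames of the two windows to correspond. Let $k\le k'$ be the indices of the first whole frames. The previous paragraph gives $k'-k\in\{-1,0,1\}$ modulo $R_i$. The bound $t-s<2BN_{i-1}$ gives $k'-k\le2N_{i-1}/N_i+1<R_i-1$. Hence $k'-k\le1$, and the claim follows.

Finally, take the least $i$ with $\chi\ell<u_i$, or $i=J$ if there is none. Then $t-s<2BN_i\le4Bu\,e^{u-u_i}$, which implies (11) for large $u$. ∎

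***Theorem 5:*** *Let $m\ge2$, $0<\theta<1$, $\kappa=m^{1/\ln(1/\theta)}$ and $\gamma>1/(\kappa-1)$. For arbitrarily large $n$ there are $m$ nonnegative matrices with $\hat\rho=1$, of a size depending on $n$, and a norm with the following properties. The matrices are contractions, they satisfy (3) with $C=1+2/(1-\theta)$, and for some unit vector $x$ the distance in this norm between $M_n(\{x\})$ and $M(\{x\})$ is at least $n^{-\gamma}$.*

*In particular, for $h=\ln m$ the threshold $e^{-h/\chi}$ in Theorem 1 cannot be raised.*

*Proof:* Choose $\alpha\in(1/\kappa,1)$ with $\alpha/(1-\alpha)<\gamma$. Take the word $a_1\dots a_N$ of Lemma 4, and put $\eta=e^{-u}$ and $L=\lceil u/\chi\rceil$.

Let $\Omega$ be the set of words of length $L$. For distinct $z,z'\in\Omega$ put $d_\theta(z,z')=\theta^\ell$, where $\ell$ is the length of their longest common suffix. Let $za$ be obtained from $z$ by appending the letter $a$ and deleting the first letter. Then $d_\theta(za,z'a)\le\theta\,d_\theta(z,z')$.

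Let $z_t\in\Omega$, $L\le t\le N$, be the window ending at $t$. By (11), $\eta u^{-2}|t-s|\le d_\theta(z_s,z_t)+\eta$. Therefore the $1$-Lipschitz function
$$g(z)=\min_t\big(\eta u^{-2}t+d_\theta(z,z_t)\big)$$
satisfies $\eta u^{-2}t-\eta\le g(z_t)\le\eta u^{-2}t$. Put $\delta=\eta^\alpha/(4u^2)$. For large $u$,
$$g(z_{t+1})-g(z_t)\le2\eta,\qquad g(z_N)-g(z_L)\ge2\delta. \tag{13}$$

Define operators on $\mathbb R^\Omega$ by
$$(A_a\varphi)(z)=\omega_a(z)\,\varphi(za),\qquad \omega_a(z)=\min\{1,\ e^{2\eta+g(z)-g(za)}\}.$$
The weights $\omega_a$ are $2$-Lipschitz. Put $D=2/(1-\theta)$, and in this proof use the norm
$$\|\varphi\|=\max\{\|\varphi\|_\infty,\ \operatorname{Lip}(\varphi)/D\}.$$
Since $\operatorname{Lip}(A_a\varphi)\le(2+\theta D)\|\varphi\|=D\|\varphi\|$, the operators are contractions. Evaluation at the word $0^L$ is preserved by $A_0$, so $\hat\rho=1$.

A product $U$ of length $\ell$ has the form $(U\varphi)(z)=W(z)\varphi(zv)$, where $|v|=\ell$ and $W=U1$ has norm at most one. The operator $R\varphi=\varphi(z_Lv)\,W$ has rank one. If $\|\varphi\|\le1$, then both the supremum norm and the Lipschitz constant of $z\mapsto\varphi(zv)-\varphi(z_Lv)$ are at most $D\theta^\ell$. Hence $\|U-R\|\le(D+1)\theta^\ell$, which gives (3).

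Let $\varphi=e^{g-g(z_L)}$. Then $\|\varphi\|\le e$ and $0<A_a\varphi\le e^{2\eta}\varphi$. For $n=\lfloor\delta/(2\eta)\rfloor$, every function in $M_n(\{\varphi\})$ is therefore at most $e^\delta$ at $z_L$. By (13), all weights along our word equal one, and so
$$(A_{a_{L+1}}\cdots A_{a_N}\varphi)(z_L)=\varphi(z_N)\ge e^{2\delta}.$$
For $x=\varphi/\|\varphi\|$ the distance in question is thus at least $\delta/e$. Since $\ln(1/\delta)\sim\alpha u$ and $\ln n\sim(1-\alpha)u$, this exceeds $n^{-\gamma}$ for large $u$. ∎

Theorem 5 does not assert that the exponent is optimal in a fixed dimension, or for each individual family. The next example shows that a power law is nevertheless the correct type of estimate for a single family.

*Example 2:* There is an irreducible triple with the rank one property and a returning point $x$ for which $\operatorname{dist}(M_n(\{x\}),M(\{x\}))\ge c_0n^{-3}$ for all $n\ge1$, with $c_0>0$.

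Consider the projectors $P(c)=p(c)q(c)$ in $\mathbb R^2$, where $p(c)=(1,c)^T$ and $q(c)=(1-c^2,c)$. For $c_1,\dots,c_k\in[0,1/4]$ put $\Delta_i=c_i-c_{i-1}$. Then $q(c_i)p(c_{i-1})=1-c_i\Delta_i$, and
$$0<\prod_{i=2}^k(1-c_i\Delta_i)\le\exp\Big(-\frac{c_k^2-c_1^2}2-\frac12\sum_{i=2}^k\Delta_i^2\Big). \tag{14}$$

For $y,\zeta\in\mathbb R^2$ let $\Phi(y,\zeta)=(y_1,\ y\otimes\zeta,\ y\otimes\zeta^{\otimes2},\ y\otimes\zeta^{\otimes3})$. For $a=0,1$ let $T_a(c,s)=((c+as)/4,\ s/2)$ and $A_a=1\oplus\bigoplus_{j=1}^3I\otimes T_a^{\otimes j}$. Thus $A_a\Phi(y,\zeta)=\Phi(y,T_a\zeta)$. Since $P(c)$ is cubic in $c$ and $P(0)y=(y_1,0)$, there is a linear map $Q$ with $Q\Phi(y,(c,s))=P(c)y$. Put $Ey=\Phi(y,(0,1))$ and $A_2=EQ$.

As $w$ runs over the binary words of length $L$, the operator $QA_wE$ runs over $P(j4^{-L})$, $0\le j<2^L$. By (14), all products of $A_0,A_1,A_2$ are bounded. Products containing $A_2$ twice have rank at most one, and long products of $A_0,A_1$ tend to an operator of rank one. Hence $\hat\rho(\wedge^2\mathcal A)<1$. The point $x=Ep(0)$ is fixed by $A_2$, so $\hat\rho=1$ and $x$ is returning.

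Choose $N=2^{L-1}$ with $4(n+2)\le N<8(n+2)$. Put $b=N4^{-L}=1/(4N)$ and $f=q(b)Q$. For $|w|\le n$, the value $f(A_wx)$ is a product (14) along a chain from $0$ to $b$ with at most $n+2$ steps. By the Cauchy–Schwarz inequality it is at most $\exp(-b^2/2-2b^2/N)$. The chain with $N$ equal steps also comes from a point of the orbit. Since $\ln(1-t)\ge-t-t^2$ for $0\le t\le1/2$, it gives at least $\exp(-b^2/2-b^2/N)$. The difference is of order $N^{-3}$, and the functionals $f$ are uniformly bounded.

Finally, restrict the operators to the span of the orbit of $x$, and factor out the largest invariant subspace of it contained in $\ker Q$. All the properties above persist. Every nonzero invariant subspace of the quotient contains a point $z$ with $Qz\ne0$. It then contains $EP(0)P(c)Qz=(q(c)Qz)\,x$ for $c=0$ and $c=1/4$, and hence contains $x$. So the quotient is irreducible.

*Example 3:* Without the rank one property there is no general rate. Take a rotation of the plane by $2\pi t$ with $t$ irrational, and a unit vector $x$. Then $M(\{x\})$ is the unit disc. If $t$ is close enough to a fraction with denominator $k$, then $M_n(\{x\})$ stays close to a polygon with at most $2k$ vertices for as long as we wish. Given any sequence $\varepsilon_n\to0$, nested intervals therefore produce an irrational $t$ for which the error exceeds $\varepsilon_n$ infinitely often.

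## VI. THE ALGORITHM OF COMPUTING AN EXTREMAL NORM

We use two procedures from [1, Section VII] and [2]. For a fixed irreducible family, each takes a number of arithmetic operations polynomial in $1/\sigma$. The first computes $\hat\rho$ with relative error $\sigma$. The second takes a symmetric polytope $P$ with $O(\sigma^{(1-d)/2})$ vertices and returns a symmetric polytope $T$ with at most $C_d\sigma^{(1-d)/2}$ vertices such that $(1-\sigma)P\subset T\subset P$.

**The Algorithm.** We are given an irreducible family with the rank one property, not necessarily normalized, a symmetric polytope $T_0$ with nonempty interior, and $\varepsilon\in(0,1)$. The sets (1) refer to the normalized family.

`Zero step.` By Theorem 2, choose $n=O(\varepsilon^{-1/\gamma})$ so that $(1-\varepsilon/2)M(T_0)\subset M_n(T_0)$. Put $\sigma=\varepsilon/(4n)$, and find $\lambda$ with $(1-\sigma)\lambda\le\hat\rho\le\lambda$.

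`kth step.` Form
$$P_k=\operatorname{Conv}\big(T_{k-1},\ \lambda^{-1}A_0T_{k-1},\ \dots,\ \lambda^{-1}A_{m-1}T_{k-1}\big),$$
and reduce it to a polytope $T_k$ with $(1-\sigma)P_k\subset T_k\subset P_k$. Stop at $k=n$.

***Theorem 6:*** *For a fixed finite irreducible family with the rank one property and a fixed $T_0$, the algorithm takes a number of arithmetic operations polynomial in $1/\varepsilon$, and*
$$(1-\varepsilon)M(T_0)\subset T_n\subset M(T_0).$$

*Proof:* By induction, $(1-\sigma)^{2k}M_k(T_0)\subset T_k\subset M_k(T_0)$. Since $(1-\sigma)^{2n}\ge1-\varepsilon/2$, the inclusions follow. Both $n$ and $1/\sigma=O(\varepsilon^{-1-1/\gamma})$ are polynomial in $1/\varepsilon$. ∎

Starting from an $\varepsilon$-approximation of the Euclidean ball, we obtain the best constant $C_2$ at polynomial cost as well. If a returning point $x$ is known, then $T_0=M_{d-1}(\{x\})$ gives an invariant body. When $h=0$, the number $\gamma$ is arbitrary, so the working precision $\sigma$ is $\varepsilon^{1+o(1)}$.

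*Corollary 2:* For every fixed finite irreducible family in the plane, with no further assumption, some extremal body can be computed with accuracy $\varepsilon$ in a number of arithmetic operations polynomial in $1/\varepsilon$.

*Proof:* Normalize the family and let $M$ be an extremal body. If all $|\det A_i|<1$, apply Theorem 6. Otherwise the operators with $|\det A_i|=1$ map $M$ onto itself, so the closure of their products is a compact group $G$.

If $G$ is infinite, it contains a conjugate of $SO(2)$, and $M$ is an ellipse. Its quadratic form $S$ is determined up to a factor by the linear equations $A_i^TSA_i=S$, $A_i\in G$.

If $G$ is finite, every product has the form $gB_w$, where $g\in G$ and $\mathcal B$ is the finite family of the operators $A_ig'$ with $|\det A_i|<1$ and $g'\in G$. If $\mathcal B$ is empty, there are finitely many products. Otherwise $\mathcal B$ consists of contractions of $\|\cdot\|_M$ and satisfies (3). Elements of $G$ are products of bounded length, so Theorem 1 gives a polynomial rate in (1). This rate is the only consequence of the rank one property used in Theorem 6. ∎

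## VII. p-RADIUS

For $p\ge1$, the $p$-radius is
$$\rho_p=\lim_{k\to\infty}\Big(m^{-k}\sum_{|w|=k}\|A_w\|^p\Big)^{1/(pk)}\le\hat\rho.$$
By [16] and [1, Theorem 4], an irreducible family has a body $X_p$ such that the Firey $p$-sum of $A_0X_p,\dots,A_{m-1}X_p$ equals $m^{1/p}\rho_pX_p$. Here the support function of a Firey sum is the $\ell_p$-norm of the support functions of the summands. It is known that $\rho_p\to\hat\rho$ as $p\to\infty$. Theorem 3 gives a quantitative statement for the bodies.

*Corollary 3:* Let $\mathcal A$ be a finite irreducible family with the rank one property, and let $0<\alpha<1/\kappa$. There is a constant $K$ such that, for all large $p$ and every choice of $X_p$, the extremal body $M(X_p)$ satisfies
$$X_p\subset M(X_p)\subset(1+Kp^{-\alpha})X_p.$$

*Proof:* A Firey sum contains each of its summands. So, for the normalized family, $A_iX_p\subset m^{1/p}X_p$. Apply Theorem 3 with $\eta=(1+\ln m)/p$, which lies between $m^{1/p}-1$ and $1$ for large $p$. ∎
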